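\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\def\R{\mathbb{R}}
\def\LL{\mathbb{L}}
\def\eps{\varepsilon}
\def\game{\mbox{\texttt{FPH}}}
\def\Cfree{C^{free}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hotelling Games with Faults in the Plane:\\ Hexagonal Equilibria for Many Players in a Triangular Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hotelling game, $n$ servers choose locations in a market and every client goes to the nearest one. Cohen and Peleg showed that on a segment with Poisson faults, a pure Nash equilibrium exists once the fault rate passes a threshold linear in $n$. They asked whether equilibria exist in the plane when each server has a random range.

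We study this question for many servers and uniformly distributed clients. The range of a server is its distance to the nearest fault of a planar Poisson process of rate $\lambda$. In an equilateral triangle of unit area, we show that an exact pure equilibrium with nearly hexagonal markets exists for every large $n$ and every $\lambda\ge Cn\ln n$. When $n$ is a triangular number, $\lambda\ge Cn$ suffices. For $\lambda\le cn$ no equilibrium has this shape, so on the line and in the triangle the relevant scale is a constant number of faults per server.

In a convex market with a sufficiently sharp corner, we show that there is no pure equilibrium at all when $n$ is large and $\lambda\le cn$. This includes the classical game without faults. Finally, if ranges are capped below the radius at which $n$ discs could cover the market, then $\lambda\ge Cn$ suffices in every convex market and for every large $n$.
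\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation.}
Hotelling's model of spatial competition~\cite{Hot} is well understood on a segment. With uniformly distributed clients, it has a pure Nash equilibrium for every number of servers other than three~\cite{LS,EL}. Much less is known in the plane. L\"osch~\cite{Lo} argued that competing firms should form a lattice with hexagonal market areas, and this pattern is an equilibrium of the unbounded plane~\cite{OA}. A boundary changes the picture. The outermost servers face no competition from behind, so they move inward and leave large hinterlands, which other servers then try to capture. Eaton and Lipsey~\cite{EL} observed such breakdowns numerically and conjectured that the disc has no equilibrium with more than two servers.

Cohen and Peleg~\cite{CP} found that random faults counteract this inward drift on the segment. A server that retreats from its clients risks being cut off from them. For $n\ge3$ their game has an equilibrium exactly when the fault rate is at least a threshold of about $0.588n$, and the servers are then evenly spaced. They concluded by proposing a planar version. Each server is surrounded by a disc of random radius, and obtains those clients of the disc that are closer to it than to any other server. They asked whether this game has an equilibrium.

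The planar counterpart of their theorem is a statement about the number of faults \emph{per server}, uniformly in $n$. Two difficulties arise that are absent on the line. First, the equilibrium conditions are no longer solved by equal spacing. The corners disturb the lattice, and when three markets meet at a point the forces between their servers are not equal and opposite. These small imbalances could add up over a large lattice. Second, for most $n$ no lattice fits the market. Some sites must stay empty, and an empty site looks as attractive as an occupied one.

\paragraph{Contributions.}
Clients are uniformly distributed in a convex market of unit area. In our basic model the range of a server is its distance to the nearest point of a Poisson process of rate $\lambda$. The proofs cover every Weibull distribution of the range, including the exponential one.

Our main result (Theorem~\ref{thm:main}) concerns the equilateral triangle. In the basic model, an exact pure equilibrium exists for every large $n$ and all $\lambda\ge Cn\ln n$. For triangular numbers $n$ it exists for all $\lambda\ge Cn$. These equilibria have L\"osch's hexagonal pattern, and their failure-free transportation cost is asymptotically optimal (Corollary~\ref{cor:pos}).

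We give two lower bounds of linear order. In the equilateral triangle, no equilibrium is hexagonal when $\lambda\le cn$ (Theorem~\ref{thm:nohex}). In a market with a sufficiently sharp corner, there is no pure equilibrium of any kind when $n$ is large and $\lambda\le cn$ (Theorem~\ref{thm:corner}). The case $\lambda=0$ proves the analogue of the Eaton--Lipsey conjecture in those markets for all large $n$.

For arbitrary convex markets we prove existence for all large $n$ and $\lambda\ge Cn$, under the added assumption that ranges are capped below the covering radius (Theorem~\ref{thm:cap}).

We do not compute the constants, and we do not obtain an exact threshold as in~\cite{CP}. Section~\ref{sec:disc} lists the gaps that remain.

\paragraph{Related Work.}
Faults were introduced into Hotelling games by Avin et al.~\cite{ACLP}. The closest work is that of Cohen and Peleg on Poisson faults~\cite{CP} and on random tolerance intervals~\cite{CP2}. Our game is the planar form of the symmetric game of~\cite{CP2}. Fournier, Van der Straeten and Weibull~\cite{FVW} treat two servers with a fixed range. All of these papers concern the line. Fournier and Scarsini~\cite{FS} construct equilibria for many players on failure-free networks.

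In the failure-free plane, Shaked~\cite{Sh} proved nonexistence for three servers. Okabe and Aoyagi~\cite{OA} established lattice equilibria of the unbounded plane, and Okabe and Suzuki~\cite{OS} studied many servers in a square by simulation. Bollob\'as and Stern~\cite{BS} showed that hexagonal markets are socially optimal.

In the limited attraction models of~\cite{FFO,SW,BT}, a client chooses at random among the servers in range. Those games have a potential in the sense of~\cite{MS}, and hence equilibria in every dimension. The argument fails when clients choose the nearest server, as they do here. We are not aware of an earlier construction of exact equilibria of this kind for arbitrarily many interacting servers in a fixed bounded region of the Euclidean plane.

Our treatment of empty sites borrows from the analysis of defects in crystals. The renormalized energy of one vacancy, the decay of its strain field and the truncation of that field follow Ehrlacher, Ortner and Shapeev~\cite{EOS}. We include the short proofs that we need. The nonexistence proofs use the classical move of locating next to a rival~\cite{LS,EL,Sh}.

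\section{The Model}

\paragraph{The Game.}
A \emph{market} is a compact convex set $K\subset\R^2$ of area $1$, in which clients are uniformly distributed. We write $T$ for the equilateral triangle of area $1$. Each server $i\in\{1,\dots,n\}$ chooses a point $x_i\in K$. Its \emph{cell} $V_i$ is the set of points of $K$ that are at least as close to $x_i$ as to any other server.

Faults form a Poisson process of rate $\lambda\ge0$ in the plane. A server reaches the clients in the largest fault-free disc centered at it, so it reaches distance $t$ with probability $e^{-\pi\lambda t^2}$. More generally, we fix $\beta>0$ and let this probability be
$$ r(t)=\exp\left(-(\pi\lambda t^2)^{\beta/2}\right). $$
Poisson faults correspond to $\beta=2$, and exponentially distributed ranges to $\beta=1$. The \emph{payoff} of server $i$ is its expected number of clients,
$$ u_i=\int_{V_i} r(|y-x_i|)\,dy~. $$
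Colocated servers share this amount equally. We denote the game by $\game(K,n,\lambda)$. For $\lambda=0$ it is the classical Hotelling game. In the game with \emph{cap} $\rho$, we set $r(t)=0$ for $t>\rho$. There is no cap unless one is mentioned.

An \emph{improving move} of a server is a point of $K$ at which it would earn strictly more, with the other servers fixed. A \emph{Nash equilibrium} is a pure profile without improving moves.

\paragraph{Hexagonal Profiles.}
Consider a triangular lattice of spacing $s$ whose rows are parallel to a side of $T$. Keep one row that lies inside that side at distance at most $s$, together with all rows further inward. We call the resulting set a \emph{half-lattice}.

A profile in $T$ is \emph{$\delta$-hexagonal} if there are a half-lattice $P$ of spacing $s\le 2/\sqrt n$, and a point $o$ of that side at distance more than $10s$ from the other sides, with the following property. Within distance $10s$ of $o$, each point of $P$ has exactly one server at distance at most $\delta s$, and each server is at distance at most $\delta s$ from $P$. We ask for only one such patch, since this makes the lower bound stronger. The equilibria we construct are nearly hexagonal in all but a vanishing fraction of the market.

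\section{Main Results}

All constants may depend on $\beta$.

\paragraph{Existence of Nash Equilibria.}
Our main theorem gives exact equilibria with unbounded ranges, at fault rates that are linear or nearly linear in $n$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/4)$ there are $C$ and $n_0$ such that $\game(T,n,\lambda)$ has a Nash equilibrium in each of the following cases:
\begin{itemize}
\item[(a)] $n=k(k+1)/2$ for an integer $k\ge2$, and $\lambda\ge Cn$;
\item[(b)] $n\ge n_0$ and $\lambda\ge Cn(\ln n)^{2/\beta}$.
\end{itemize}
For $n\ge n_0$ this equilibrium is $\delta$-hexagonal.
\end{theorem}

\paragraph{Nonexistence When Faults Are Rare.}
The linear order in part (a) is optimal for equilibria of this shape.

\begin{theorem}\label{thm:nohex}
There is $\delta>0$ such that for $\lambda\le\delta n$, no Nash equilibrium of $\game(T,n,\lambda)$ is $\delta$-hexagonal.
\end{theorem}

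A market has a \emph{corner of angle $\theta$} if it coincides with a wedge of angle $\theta$ near the apex of that wedge. A sharp corner rules out equilibria of every shape.

\begin{theorem}\label{thm:corner}
There is $\theta_0>0$ with the following property. For every market $K$ with a corner of angle less than $\theta_0$, there are $c>0$ and $n_0$ such that $\game(K,n,\lambda)$ has no Nash equilibrium for $n\ge n_0$ and $0\le\lambda\le cn$. The same holds with any cap $\rho$ satisfying $n\rho^2\ge1/c$.
\end{theorem}

\paragraph{General Markets.}
With a short enough cap, neither the shape of the market nor the arithmetic of $n$ matters.

\begin{theorem}\label{thm:cap}
For every market $K$ and every $\eps\in(0,1)$ there are $C$ and $n_0$ such that the game $\game(K,n,\lambda)$ with cap $\rho$ has a Nash equilibrium whenever $n\ge n_0$, $\lambda\ge Cn$ and
$$ n\pi\rho^2\le(1-\eps)\,\frac{2\pi}{\sqrt{27}}~. $$
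\end{theorem}

Here $2\pi/\sqrt{27}\approx1.209$ is the density of the thinnest covering of the plane by equal discs. Below the packing density $\pi/\sqrt{12}\approx0.907$ the servers can avoid each other and the statement is immediate. Between the two densities they must compete.

\section{Overview of the Analysis}

The complete proofs are in Appendix~\ref{sec:analysis}. Here we outline the proof of Theorem~\ref{thm:main}.

\paragraph{Payoff Functions.}
The \emph{loss} of a server is the amount by which its payoff falls short of a lone server's payoff in the whole plane. When faults are frequent, the loss is close to a sum of one term for each neighbor and one for each nearby side. After rescaling, the term of two neighbors is $e^{-t}$, where $t$ measures how much their distance exceeds the lattice spacing. These terms are symmetric, so they define an energy. The remainder comes from the vertices of the cells. It is small for each server, but it is not accounted for by the energy (Section~\ref{sec:payoffs}).

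\paragraph{Local Optimization.}
For triangular $n$ we start from a perfect lattice. One choice of the hinterland width balances every server except the three in the corners. We correct these by a fixed point argument whose constants do not depend on $n$ (Section~\ref{sec:triangular}). The symmetries of the lattice allow us to sum the linearized equations by parts. A weight that grows slowly away from the corners controls the nonlinear terms.

For other $n$ we leave $O(\sqrt n)$ well separated sites empty. We solve the problem of a single vacancy in the infinite lattice, glue copies of the solution together, and correct the result (Sections~\ref{sec:vacancy} and~\ref{sec:all}). The logarithm in part (b) is the price of treating the remainder crudely at this step.

\paragraph{Global Stability.}
Once every server is balanced, an improving move can only lead into a vacancy (Section~\ref{sec:global}). The six neighbors of a vacancy move toward it, and this makes it strictly worse than every occupied site. No numerical computation is needed to see this. A move into the vacancy only relocates the vacancy. All its locations in the infinite lattice have the same minimum energy, and the profile after the move does not attain that minimum.

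\section{Efficiency of Equilibria}

Following~\cite{FS,CP}, define the failure-free transportation cost of a profile $x$ by $\Cfree(x)=\int_T\min_i|y-x_i|\,dy$.

\begin{corollary}\label{cor:pos}
The equilibria of Theorem~\ref{thm:main} satisfy $\Cfree(x)\le(1+o(1))\min_{x'}\Cfree(x')$ as $n\to\infty$.
\end{corollary}
\begin{proof}
By Fejes T\'oth's theorem on sums of moments~\cite{FT}, any $n$ points in a convex polygon of area $1$ with at most six sides have cost at least $n\int_{X}|y|\,dy$. Here $X$ is the regular hexagon of area $1/n$ centered at the origin.

In our equilibria every cell has diameter $O(1/\sqrt n)$, by Lemma~\ref{lem:expansion}. In the notation of Appendix~\ref{sec:analysis}, the constructions give $\|v\|^2=O(\sqrt n)$. Hence all but $o(n)$ cells agree with a copy of $X$ up to a relative error $o(1)$.
\end{proof}

A second measure is the fraction of clients served. For $\lambda=Cn$ in Theorem~\ref{thm:main}(a), this fraction is bounded below independently of $n$. It can be made large by giving each server a guaranteed range.

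\begin{remark}
Let $s$ be the lattice spacing and fix $\eps\in(0,1/2)$. For large $C$, every cell in Theorem~\ref{thm:main} contains the disc of radius $(1/2-\eps)s$ about its server. Raise $r$ to $1$ on $[0,(1/2-\eps)s]$. This adds the same amount to every equilibrium payoff, and at most that amount to the payoff of any move. So the profile remains an equilibrium, and it now serves a fraction at least $(1-2\eps)^2\pi/\sqrt{12}-o(1)$ of the clients. For small $\eps$ and large $n$ this exceeds $90\%$.
\end{remark}

\section{Discussion}\label{sec:disc}

Random faults can hold a hexagonal pattern of competitors in place against the boundary of a market. Without them the pattern is not an equilibrium, and some markets have no equilibrium with many players.

Three gaps remain. First, we expect that the logarithm in Theorem~\ref{thm:main}(b) can be removed. Second, our lower bound in the equilateral triangle covers only hexagonal profiles. Covering all profiles would prove the analogue of the Eaton--Lipsey conjecture in that market for large $n$. Third, without a cap we treat only the equilateral triangle, whose sides are parallel to rows of the lattice. The square and the disc require an understanding of other boundary layers.

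It would also be interesting to let a client turn to a farther server when the nearest one is out of reach, as clients do in~\cite{CP}, and to determine whether best-response dynamics find these equilibria.

\clearpage
\centerline{\LARGE\bf Appendix}
\appendix

\section{Standard Tools}\label{sec:tools}

We use the following facts. See~\cite{Ci} for the first three. The fourth is the periodic form of the kernel estimate in~\cite[Chapter VI, \S4]{St}, and follows from the same dyadic decomposition.

\begin{itemize}
\item[(A1)] \emph{Korn and Poincar\'e inequalities.} On a bounded connected Lipschitz domain, a vector field $v$ is within $C\|\nabla v+\nabla v^{\top}\|_{L^2}$ of an infinitesimal rigid motion in the $H^1$ norm. It is within $C\|\nabla v\|_{L^2}$ of its mean in the same norm. The $H^1$ norm controls the $L^2$ norm on the boundary. On $\R^2$, if $\nabla v\in L^2$ then $\|\nabla v\|_{L^2}\le C\|\nabla v+\nabla v^{\top}\|_{L^2}$.
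\item[(A2)] \emph{Morrey's inequality.} On an equilateral triangle of any size, $|v(x)-v(y)|\le C_p|x-y|^{1-2/p}\|\nabla v\|_{L^p}$ for $p>2$.
\item[(A3)] \emph{Brouwer's theorem.} Let $G$ be a continuous vector field on a closed ball of some norm on $\R^m$, centered at $0$. If $\ip{G(u)}{u}>0$ on the boundary, then $G$ has a zero in the ball.
\item[(A4)] \emph{Fourier multipliers.} Let $M$ be a $2\pi$-periodic matrix function on $\R^2$. Suppose that on $[-\pi,\pi]^2\setminus\{0\}$ it is smooth and $|\nabla^jM(\xi)|\le A|\xi|^{-j}$ for $0\le j\le3$. Then the corresponding convolution on $\mathbb Z^2$ has $\ell^2$ norm $O(A)$, and its kernel at $x$ is $O(A(1+|x|)^{-2})$.
\end{itemize}

\section{Analysis}\label{sec:analysis}

\subsection{Calculating Payoffs}\label{sec:payoffs}

In Sections~\ref{sec:payoffs}--\ref{sec:all} we measure length in lattice spacings. Then $r(t)=e^{-zt^\beta}$ for a parameter $z$, which will be large. The positive constants $c$ and $C$ may change from line to line, but do not depend on $z$ or on the size of the lattice. The symbol $o(1)$ refers to $z\to\infty$, uniformly in the size of the lattice.

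Let $Q(h)$ be the integral of $r(|y|)$ over a half-plane at distance $h$ from the origin, and put $\kappa=\beta2^{1-\beta}z$. We have
$$ -Q'(h)=\int_{\R}\exp\left(-z(h^2+y^2)^{\beta/2}\right)dy~. $$
For $h=1/2+o(1)$, this integral and its derivatives concentrate at $y=o(1)$. There the $h$-derivative of the exponent is $-(1+o(1))\kappa$, and its higher derivatives are $O(\kappa)$. Consequently
\begin{equation}\label{eq:Q}
\frac{Q(1/2+t/\kappa)}{Q(1/2)}\longrightarrow e^{-t}
\qquad\mbox{and}\qquad Q(1/2)=e^{-2^{-\beta}z+o(z)}~.
\end{equation}
The convergence is uniform on compact sets, together with all derivatives.

Let $\LL$ be the triangular lattice of spacing $1$. Let $T_k$ be a lattice triangle of side $k-1$, which contains $k(k+1)/2$ sites. The market is the triangle whose sides, called \emph{walls}, lie at distance $H=1/2+O(1/\kappa)$ outside those of $T_k$. We fix $H$ below. Some sites may be \emph{vacancies}. These are at distance at least $10$ from each other and from the boundary of $T_k$. Every other site $i\in T_k$ holds a server, located at
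$$ x_i=i+\frac{2v_i}{\kappa}~,\qquad v_i\in\R^2. $$

A \emph{bond} is a pair $b=(i,j)$ of adjacent occupied sites, taken in either order. We write
$$ e_b=j-i~,\qquad D_bv=v_j-v_i~,\qquad t_b=e_b\cdot D_bv~. $$
A \emph{contact} is a pair $(i,\nu)$, where $i$ lies on a side of $T_k$ with inward unit normal $\nu$. The \emph{local variables} of $v$ are the vectors $D_bv$ and the numbers $\nu\cdot v_i$. Let $\|v\|^2$ be the sum of their squares. We call $v$ \emph{$B$-tame} if each of them has size at most $B$.

Define
$$ W_b(\xi)=\frac{Q(|e_b+2\xi/\kappa|/2)}{Q(1/2)}~,\qquad U(t)=\frac{Q(H+2t/\kappa)}{Q(1/2)}~. $$
The \emph{loss} of server $i$ and the \emph{force} on it are
$$ \ell_i=\frac1{Q(1/2)}\left(\int_{\R^2}r(|y|)\,dy-u_i\right),\qquad F_i=\nabla_{v_i}\ell_i~. $$

\begin{lemma}\label{lem:expansion}
Fix $B$. If $z$ is large and $v$ is $B$-tame, then every cell lies within distance $2$ of its server, and
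$$ \ell_i=\sum_{b\ni i}W_b(D_bv)+\sum_{\nu:\,(i,\nu)\ \mathrm{contact}}U(\nu\cdot v_i)+\zeta_i~. $$
The remainder $\zeta_i$, its gradient in $v_i$, and the Lipschitz constant of this gradient are at most $e^{-cz}$. If there are no vacancies, then $\zeta_i$ is a smooth function of the local variables at $i$, and its derivatives of order at most three are at most $e^{-cz}$.
\end{lemma}
\begin{proof}
Summing along lattice paths shows that all distances between servers, and from servers to walls, are within a factor $1+o(1)$ of their values at $v=0$. So each cell is an $o(1)$ perturbation of a translate of the cell at $v=0$. It has one edge for each bond and each contact at $i$. Next to a vacancy it may have additional short edges near the empty site. These edges, and all vertices of the cell, are at distance at least $1/\sqrt3-o(1)>0.57$ from $x_i$.

Within the disc of radius $0.57$ about $x_i$, the complement of the cell is therefore the disjoint union of the half-planes of the bonds and contacts. The integral of $r$ outside this disc is at most $e^{-cz}Q(1/2)$, by~\eqref{eq:Q}. This bounds $\zeta_i$.

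When $x_i$ moves with velocity $\xi$, its bisector with $x_j$ has outward normal velocity $(y-x_i)\cdot\xi/|x_j-x_i|$ at the point $y$. Differentiating $u_i$ in a frame that moves with $x_i$ gives
\begin{equation}\label{eq:grad}
\nabla_{x_i}u_i=\sum_j\int_{V_i\cap V_j}\frac{y-x_j}{|x_j-x_i|}\,r(|y-x_i|)\,dy+\sum_{\mathrm{walls}}\nu\int_{V_i\cap\,\mathrm{wall}}r(|y-x_i|)\,dy~.
\end{equation}
The gradient of a half-plane term is the same integral over the whole line. So $\nabla\zeta_i$ consists of integrals over the parts of these lines beyond the vertices, and over the short edges.

Lines that meet at or near a vertex do so at angles bounded away from $0$. Hence the endpoints of these integrals are Lipschitz functions of the positions. Without vacancies they are smooth functions. On the domains of integration, the integrands and their derivatives are bounded by $r(|y-x_i|)$ times a polynomial in $z$ and $|y-x_i|$, and $|y-x_i|\ge0.57$. The remaining bounds follow.
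\end{proof}

By~\eqref{eq:Q}, $W_b(\xi)\to e^{-e_b\cdot\xi}$. Consider, at $v=0$, a \emph{side site}, that is, a boundary site other than a corner. Its cell has a mirror symmetry, so the force on it is normal to the wall. It equals
$$ \left(\sqrt3-2e^{-\kappa(H-1/2)}+o(1)\right)\nu~, $$
and this expansion may be differentiated in $\kappa H$. We choose $H=H(z)$ so that this force is exactly zero. Then $H$ is continuous in $z$, and
\begin{equation}\label{eq:limits}
W_b(\xi)\longrightarrow e^{-e_b\cdot\xi}~,\qquad U(t)\longrightarrow\frac{\sqrt3}2\,e^{-2t}~,
\end{equation}
uniformly on compact sets together with all derivatives.

Suppose there are no vacancies and $v=0$. The force vanishes at interior sites by symmetry, and at side sites by the choice of $H$. Write $\nabla W_b(0)=-p\,e_b$, where $p\to1$. The balance at a side site gives $-U'(0)=\sqrt3\,p+O(e^{-cz})$. At a corner, the two bond directions add up to a vector of length $\sqrt3$, and the two normals add up to the unit vector in the same direction. Hence
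\begin{equation}\label{eq:residual}
F_i(0)=0\ \mbox{ except at the corners, where }\ |F_i(0)|\le Ce^{-cz}~.
\end{equation}

Finally we return to the original units. The lattice spacing is $s=2\cdot3^{-1/4}/(k-1+2\sqrt3H)$, and $\lambda=z^{2/\beta}/(\pi s^2)$. For fixed $k$ this is a continuous function of $z$, comparable to $z^{2/\beta}k^2$. So it suffices to prove Theorem~\ref{thm:main}(a) for all $z\ge C$, and Theorem~\ref{thm:main}(b) for all large $k$ and all $z\ge C\ln k$. Every $B$-tame profile is $\delta$-hexagonal once $z$ and $k$ are large and the vacancies are far from the boundary.

\subsection{From Local to Global Optimality}\label{sec:global}

\begin{lemma}\label{lem:global}
Fix $B$. Let $z$ be large, and let $v$ be $B$-tame with $F_i(v)=0$ for all $i$. If server $i$ has an improving move, then there is a vacancy $a$ such that
\begin{equation}\label{eq:entry}
\ell_i\ \ge\ \min_{\xi\in\R^2}\ \sum_{j\sim a,\ j\ne i}e^{-(j-a)\cdot(v_j-\xi)}-o(1)~,
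\end{equation}
where $j\sim a$ means that $j$ is adjacent to $a$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:expansion}, $\ell_i\le C$. Let $y$ be an improving move. The loss at $y$ is at least $Q(|y-x_j|/2)/Q(1/2)$ for each $j\ne i$, also when $y=x_j$. It is also at least $Q(h)/Q(1/2)$, where $h$ is the distance from $y$ to any wall. So by~\eqref{eq:Q},
\begin{equation}\label{eq:room}
|y-x_j|\ge1-C/\kappa\quad(j\ne i)\qquad\mbox{and}\qquad h\ge1/2-C/\kappa~.
\end{equation}

Consider first the exact lattice with $H=1/2$. A point at distance at least $1/2$ from the walls lies in a unit triangle of $T_k$. Some vertex of that triangle holds a server other than $i$. If the point is at distance at least $1$ from all those servers, it must itself be a vertex. It is thus the site $i$ or a vacancy.

Now $y$ lies within distance $2$ of some server, and near that server the profile is an $o(1)$ perturbation of a translate of the exact lattice. Hence $y$ is within $o(1)$ of a point $x$ which is either $x_i$ or the mean position of the six neighbors of a vacancy.

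The directions from $x$ to its surrounding servers (other than $i$) and walls do not lie in a closed half-plane, with a uniform margin. So one of the corresponding distances decreases by at least $c|y-x|$ when we pass from $x$ to $y$. At $x$ these distances are $1+O(1/\kappa)$ for servers and $1/2+O(1/\kappa)$ for walls. Now~\eqref{eq:room} gives $|y-x|\le C/\kappa$.

If $x=x_i$, the move changes $v_i$ by a bounded amount. On any fixed bounded set of such changes, $\ell_i$ is convex in $v_i$ for large $z$, by Lemma~\ref{lem:expansion} and~\eqref{eq:limits}. Since $F_i=0$, the move is not improving.

So $x$ belongs to a vacancy $a$, and $y=a+2\xi/\kappa$ with $\xi-v_j$ bounded for $j\sim a$. The half-planes lost to these neighbors are disjoint within distance $0.57$ of $y$. Therefore the loss at $y$ is at least the sum in~\eqref{eq:entry} minus $o(1)$.
\end{proof}

\subsection{Inequalities on the Lattice}

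Let $d_i$ be the distance from site $i$ to the nearest corner of $T_k$. For a region $A$, let $\|v\|_A^2$ be the part of $\|v\|^2$ that comes from the bonds and contacts in $A$.

\begin{lemma}\label{lem:ineq}
The following hold uniformly in $k$ and in the set of vacancies.
\begin{itemize}
\item[(a)] $\|v\|^2\le C\left(\sum_bt_b^2+\sum_{(i,\nu)}(\nu\cdot v_i)^2\right)$.
\item[(b)] $\sum_i|v_i|^2/(1+d_i)^2\le C\|v\|^2$, and $|v_i|\le C_\gamma(1+d_i)^\gamma\|v\|$ for every $\gamma\in(0,1)$.
\item[(c)] Let $1000\le\sigma\le k$. Suppose that the line of each side of $T_k$ is at distance at most $\sigma/100$, or at least $100\sigma$, from a site $i$. Let $A=\{y:\sigma/2\le|y-i|\le4\sigma\}$. Then there is a field $\phi$ that vanishes beyond distance $2\sigma$ from $i$, has the same local variables as $v$ within distance $\sigma$ from $i$, and satisfies $\|\phi\|_A\le C\|v\|_A$.
\end{itemize}
Parts (a) and (c) also hold on $\LL$ with one vacancy and no walls, for fields with $\|v\|<\infty$.
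\end{lemma}
\begin{proof}
Extend $v$ to each vacancy by the mean over its six neighbors, and then linearly to each lattice triangle. The differences along the six missing bonds are bounded by those along the surrounding hexagon.

The $18$ sites nearest to a vacancy form a ring of triangles, each sharing an edge with the next. If $t_b=0$ on this ring, then $v$ is an infinitesimal rigid motion there, so $t_b=0$ on the missing bonds as well. By linear algebra in a fixed dimension, the values $t_b$ on the missing bonds are bounded by a constant times those on the ring. We may therefore ignore the vacancies.

(a) On each lattice triangle, the three values $t_b$ determine $\nabla v+\nabla v^\top$. No nonzero infinitesimal rigid motion is tangent to all three sides of $T_k$. So (A1) and scaling give
$$ \int_{T_k}\left(|\nabla v|^2+k^{-2}|v|^2\right)\le C\int_{T_k}|\nabla v+\nabla v^\top|^2+\frac Ck\int_{\partial T_k}(\nu\cdot v)^2~. $$
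On $\LL$ we use the last statement of (A1).

(b) The two normals at a corner are independent. So $|v|$ at a corner is bounded by its two contacts, and the second inequality follows from (A2). Here $\|\nabla v\|_{L^p}\le C\|\nabla v\|_{L^2}$, because $\nabla v$ is constant on unit triangles.

For the same reason, (A1) gives $\sigma^{-2}\int_A|v|^2\le C\|v\|^2_{A'}$ on each sector $A$ at distance between $\sigma$ and $2\sigma$ from a corner. Here $1\le\sigma\le k/10$, and $A'$ is the unit neighborhood of $A$. Sum over dyadic $\sigma$, and use the display above for the rest of $T_k$.

(c) The set $A\cap T_k$ is an annulus, or is close to a half-annulus, or is close to a $60^\circ$ sector of an annulus. In these three cases let $\bar v$ be, respectively, the mean of $v$ on it, the component of this mean parallel to the side, and $0$. By (A1), $\int_{A\cap T_k}|v-\bar v|^2\le C\sigma^2\|v\|_A^2$, after shrinking $A$ slightly on the left. Take $\phi=\chi\cdot(v-\bar v)$, where $\chi$ is a radial cutoff between $\sigma$ and $2\sigma$ with slope $1/\sigma$.
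\end{proof}

\subsection{Existence of a Nash Equilibrium for Triangular $n$}\label{sec:triangular}

In this section there are no vacancies. A \emph{local form} in $(v,\phi)$ is a sum of products of a local variable of $v$ and a local variable of $\phi$, at a bounded distance from each other, with bounded coefficients.

\begin{lemma}\label{lem:linear}
One can multiply the tangential component of $F_i$ at all side sites by a number $1+o(1)$ so that the derivative $L$ of the resulting map $\tilde F$ at $v=0$ satisfies
$$ \ip{Lv}{\phi}=\sum_b(e_b\cdot D_bv)(e_b\cdot D_b\phi)+2\sqrt3\sum_{(i,\nu)}(\nu\cdot v_i)(\nu\cdot\phi_i)+\mathcal R(v,\phi)~, $$
where $\mathcal R$ is a local form with coefficients $o(1)$.
\end{lemma}
\begin{proof}
At an interior site, the linearization of $F_i$ is $-\sum_eA_e(v_{i+e}-v_i)$, where $e$ runs over the six unit vectors of $\LL$. The matrices $A_e$ do not depend on $i$. By Lemma~\ref{lem:expansion}, $A_e=ee^\top+o(1)$, and reflection in the point $i$ gives $A_e=A_{-e}$. Define, at every site,
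$$ (L^0v)_i=-\sum_{e:\ i+e\in T_k}A_e(v_{i+e}-v_i)+2\sqrt3\sum_{\nu:\,(i,\nu)\ \mathrm{contact}}(\nu\cdot v_i)\,\nu~. $$
Since $A_e=A_{-e}$, summation by parts shows that $\ip{L^0v}{\phi}$ has the required form.

The vector $((L-L^0)v)_i$ vanishes at interior sites. At a boundary site it is a combination of the local variables at $i$ with coefficients $o(1)$. Its normal component at a side site is paired with $\nu\cdot\phi_i$, which is a local variable. At a corner, all of $\phi_i$ is a combination of local variables. Only the tangential components at side sites remain.

Let $e$ be the direction of the side. Let $e_+$ and $e_-=e_+-e$ be the two lattice directions that point inward. Write $f=e\cdot v$ and $g=\nu\cdot v$. By mirror symmetry, and by invariance under translation along the side, the tangential components of both $L^0v$ and the linearization of $F$ have the form
\begin{align*}
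&c_1(f_{i+e}-2f_i+f_{i-e})+c_2(g_{i+e}-g_{i-e})\\
&\qquad+c_3(g_{i+e_+}-g_{i+e_-})+c_4(f_{i+e_+}-2f_i+f_{i+e_-})~.
\end{align*}
The coefficients do not depend on $i$. For the two operators they differ by $o(1)$, and for both $c_4=-1/4+o(1)$. Choose the multiplier that makes the two values of $c_4$ equal.

The tangential component of $(L-L^0)v$ is then $G_{i+e}-G_i$. Here $G_i$ is a combination of $f_i-f_{i-e}$, $g_i+g_{i-e}$ and $g_{i+e_-}$ with coefficients $o(1)$. These three quantities are combinations of local variables. Summing by parts along the side pairs $G_i$ with differences of $\phi$. The two end terms involve $\phi$ next to a corner, which is again a combination of local variables.
\end{proof}

\par\noindent{\em Proof of Theorem~\ref{thm:main}(a).}
By Lemmas~\ref{lem:linear} and~\ref{lem:ineq}(a), $\ip{Lu}{u}\ge c\|u\|^2$ for every field $u$, once $z$ is large. Put $\omega_i=(1+d_i)^\gamma$ and $v=u/\omega$.

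For sites at a bounded distance we have $|\omega_i/\omega_j-1|\le C\gamma/(1+d_j)$. So near $i$, the local variables of $\omega_iv$ and of $\omega u/\omega_i$ differ from those of $u$ by at most $C\gamma\sum_j|u_j|/(1+d_j)$, where $j$ runs over nearby sites. Since $\ip{L\,\cdot}{\cdot}$ is a local form, Lemma~\ref{lem:ineq}(b) yields
$$ |\ip{Lv}{\omega u}-\ip{Lu}{u}|\le C\gamma\|u\|^2~. $$
Fix $\gamma>0$ so small that $\ip{Lv}{\omega u}\ge c\|u\|^2$.

Let $q_i$ be the sum of the squares of the local variables of $v$ at $i$. The same comparison gives $\sum_i\omega_i^2q_i\le C\|u\|^2$. Lemma~\ref{lem:ineq}(b) also gives $\max_i|v_i|\le C\|u\|$. For $\|u\|\le1$, Lemma~\ref{lem:expansion} and Taylor's theorem show that
$$ |\tilde F_i(v)-\tilde F_i(0)-(Lv)_i|\le Cq_i~. $$
The pairing of these errors with $\omega u=\omega^2v$ is at most $C\|u\|^3$. Together with~\eqref{eq:residual}, this gives
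$$ \ip{\omega\tilde F(u/\omega)}{u}\ \ge\ c\|u\|^2-C\|u\|^3-Ce^{-cz}\|u\|~. $$
No constant here depends on $k$. For large $z$ the right side is positive on a small fixed sphere. By (A3), $\tilde F$ has a zero $v$ with $\|v\|\le1$. It is also a zero of $F$. There are no vacancies, so by Lemma~\ref{lem:global} it is a Nash equilibrium.
\qed

\subsection{A Single Vacancy}\label{sec:vacancy}

We now study the limit~\eqref{eq:limits} on the infinite lattice. Let $w$ be a field on $\LL$ with square-summable differences, and let $t_b=e_b\cdot D_bw$ for all lattice edges $b$. The renormalized energy with a vacancy at $a$ is
\begin{align}
J_a(w)&=\sum_{b\not\ni a}\left(e^{-t_b}-1+t_b\right)+\sum_{b\ni a}t_b\nonumber\\
&=\sum_b\left(e^{-t_b}-1+t_b\right)-\sum_{b\ni a}\left(e^{-t_b}-1\right).\label{eq:J}
\end{align}
The six unit vectors of $\LL$ sum to zero, so $J_a$ does not depend on $w_a$. For the same reason, the linear terms do not affect the derivative of $J_a$ at any single site.

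\begin{lemma}\label{lem:vacancy}
The functional $J_0$ has a minimizer $w^*$ on $\LL\setminus\{0\}$, unique up to an additive constant. For $i\ne0$ let
$$ \ell_i^*=\sum_{b\ni i,\ b\not\ni0}e^{-e_b\cdot D_bw^*}~,\qquad
\mathcal E_i=\min_\xi\sum_{j\sim0,\ j\ne i}e^{-j\cdot(w^*_j-\xi)}~. $$
Let $\mathcal E\ge\mathcal E_i$ be the same minimum with all six neighbors present. There is $\mu>0$ such that $\mathcal E\ge6+\mu$, and $\mathcal E_i\ge\ell_i^*+\mu$ for all $i\neq0$.
\end{lemma}
\begin{proof}
The sum of $t_b$ over the six edges at $0$ equals its sum over the six edges of the surrounding hexagon, since both equal $\sum_{j\sim0}j\cdot w_j$. So $J_0$ is a sum of the terms $e^{-t}-1+2t$ over the hexagon and $e^{-t}-1+t$ over the other bonds. These functions are strictly convex and tend to infinity with $|t|$. The second is nonnegative, and comparable to $t^2$ on bounded sets. By Lemma~\ref{lem:ineq}(a), the sublevel sets of $J_0$ are bounded in $\|\cdot\|$. Existence and uniqueness follow.

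By uniqueness, we can normalize $w^*$ so that it has all the symmetries of the hexagon. Then $w_j^*=-\alpha j$ for $j\sim0$, for some $\alpha$, and $t_b=-\alpha$ on the hexagon. The zero field is not a critical point, so $J_0(w^*)<0$. This forces $\alpha>0$, and hence $\mathcal E=6e^\alpha>6$.

Fix $i\ne0$. Extend $w^*$ to the site $0$ by the vector $\xi$ that attains $\mathcal E_i$. By~\eqref{eq:J},
$$ J_i(w^*)-J_0(w^*)=\sum_{b\ni0}e^{-t_b}-\sum_{b\ni i}e^{-t_b}=\mathcal E_i-\ell_i^*~. $$
The functionals $J_i$ and $J_0$ are translates of each other and have the same minimum. So this difference is nonnegative.

If it were zero, $w^*$ would minimize both functionals, and the derivative of $J_i-J_0$ would vanish there. Choose a neighbor $j$ of $0$ that is neither equal nor adjacent to $i$. Only one term of $J_i-J_0$ depends on $w_j$, and its derivative is not zero. Hence $\mathcal E_i>\ell_i^*$ for every $i$.

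Finally, $\ell_i^*\to6$ as $|i|\to\infty$, while $\mathcal E_i=\mathcal E>6$ for $|i|>1$. So the margin is uniform.
\end{proof}

We next transfer this solution to finite $z$. Let $B=\max_b|D_bw^*|+1$. Choose a smooth function $g$ that equals $e^{-t}$ on $[-2B,2B]$ and satisfies $c\le g''\le C$ and $|g'''|\le C$. Let $\chi$ be a smooth radial cutoff with compact support that equals $1$ on arguments of size at most $B$. Put
\begin{align*}
\hat W_b(\xi)&=g(e_b\cdot\xi)+\chi(\xi)\left(W_b(\xi)-e^{-e_b\cdot\xi}\right),\\
\hat U(t)&=\tfrac{\sqrt3}2\,g(2t)+\chi(t)\left(U(t)-\tfrac{\sqrt3}2\,e^{-2t}\right).
\end{align*}
These agree with $W_b$ and $U$ on arguments of size at most $B$. On $T_k$ and on $\LL\setminus\{0\}$, respectively, define
\begin{align*}
E(v)&=\sum_b\hat W_b(D_bv)+\sum_{(i,\nu)}\hat U(\nu\cdot v_i)~,\\
J(w)&=\sum_{b\not\ni0}\left(\hat W_b(D_bw)-1+p\,t_b\right)+p\sum_{b\ni0}t_b~.
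\end{align*}
By~\eqref{eq:limits} and Lemma~\ref{lem:ineq}(a), for large $z$ the Hessians of $E$ and $J$ lie everywhere between $c\|\cdot\|^2$ and $C\|\cdot\|^2$.

\begin{lemma}\label{lem:decay}
Let $w$ be the minimizer of $J$. Then $\|w-w^*\|=o(1)$. Moreover $\tau(R)=\|w\|_{\{|y|\ge R\}}$ satisfies $\tau(R)\le C/R$, uniformly for large $z$.
\end{lemma}
\begin{proof}
By~\eqref{eq:limits}, the derivative of $J$ at $w^*$ has norm $o(1)$. Uniform convexity gives the first claim. In particular, $\tau(R)$ is as small as we please when $R$ and $z$ are large.

Extend $w$ to $0$ by the mean over its neighbors, and let $A_b=\nabla^2W_b(0)$. The equation $\nabla J(w)=0$ can be written on the full lattice as
$$ D^\top\! ADw=D^\top\! f~. $$
Here $|f_b|\le C|D_bw|^2$ for $b\not\ni0$, and $|f_b|\le C$ for $b\ni0$. Thus $\sum_b|f_b|\le C$.

Since $A_b=e_be_b^\top+o(1)$, the Fourier symbol of $D^\top\!AD$ is comparable to $|\xi|^2$ times the identity. So $Dw=D(D^\top\!AD)^{-1}D^\top\!f$, and this multiplier satisfies the hypothesis of (A4) uniformly in $z$.

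Split $f$ at radius $R/2$. Use the kernel bound for the inner part and the $\ell^2$ bound for the outer part. This gives
$$ \tau(R)\le C/R+C\,\tau(R/2)^2~. $$
Beyond a fixed radius the last term is at most $\tau(R/2)/4$. Iterating shows that $R\,\tau(R)$ is bounded.
\end{proof}

\subsection{Existence of a Nash Equilibrium for All Large $n$}\label{sec:all}

\par\noindent{\em Proof of Theorem~\ref{thm:main}(b).}
Let $k$ be the least integer with $k(k+1)/2\ge n$, and let $m=k(k+1)/2-n$. Then $m<k$. We assume $z\ge C\ln k$ with $C$ so large that every error $e^{-cz}$ below is at most $k^{-10}$. In this proof $o(1)$ refers to $k\to\infty$.

Let $R=c_0\sqrt k$ for a small constant $c_0$. Choose $m$ vacancies so that the discs $\Delta_a$ of radius $20R$ about them are disjoint and lie inside $T_k$.

\medskip\noindent\emph{Step 1: an approximate solution.}
Apply Lemma~\ref{lem:ineq}(c) to the field $w$ of Lemma~\ref{lem:decay}, with center $0$ and $\sigma=R$. We obtain a field $w^R$ supported within distance $2R$ of $0$, with $\|w^R-w\|\le C/R$. Hence $\nabla J(w^R)$ has norm at most $C/R$ as a linear functional.

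This functional depends only on the local variables within distance $3R$ of $0$. By Lemma~\ref{lem:ineq}(c) again, its value on any field $\phi$ is at most $(C/R)\|\phi\|_{\{|y|\le20R\}}$.

Let $v^0$ be the sum of the translates of $w^R$ to the vacancies. Near each vacancy, $\nabla E(v^0)$ is a translate of $\nabla J(w^R)$. It vanishes at the other interior sites. At boundary sites it is $O(e^{-cz})$, by~\eqref{eq:residual} and Lemma~\ref{lem:expansion}. Lemma~\ref{lem:ineq}(b) gives $\sum_i|\phi_i|\le Ck^3\|\phi\|$, and therefore
\begin{equation}\label{eq:approx}
|\ip{\nabla E(v^0)}{\phi}|\le\frac CR\sum_a\|\phi\|_{\Delta_a}+Ck^{-7}\|\phi\|~.
\end{equation}
By the Cauchy--Schwarz inequality and $\sqrt m\le R/c_0$, the right side is at most $C\|\phi\|$. Let $v^1$ be the minimizer of $E$, and put $u=v^1-v^0$. Uniform convexity gives $\|u\|\le C$.

\medskip\noindent\emph{Step 2: every local variable of $u$ is $o(1)$.}
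Fix a site $i$, and consider the powers $\sigma$ of $10$ between $1000$ and $R$. All but a bounded number of them satisfy the hypothesis of Lemma~\ref{lem:ineq}(c), and their annuli are disjoint. So one such annulus $A$ has $\|u\|_A^2\le C/\ln k$. Let $\phi$ be the field that the lemma produces from $u$.

Inside $A$'s inner circle the local variables of $\phi$ and $u$ agree, and outside its outer circle those of $\phi$ vanish. Since $\nabla E(v^0+u)=0$, it follows that
$$ |\ip{\nabla E(v^0+\phi)}{\phi}|\le C\|\phi-u\|_A\|\phi\|_A\le C/\ln k~. $$
The support of $\phi$ meets a bounded number of the discs $\Delta_a$. So by~\eqref{eq:approx},
$$ c\|\phi\|^2\le\ip{\nabla E(v^0+\phi)-\nabla E(v^0)}{\phi}\le\frac C{\ln k}+\frac CR\|\phi\|~. $$
Thus $\|\phi\|=o(1)$, and the local variables of $u$ at $i$ are $o(1)$, uniformly in $i$.

\medskip\noindent\emph{Step 3: an exact solution.}
For $\|\phi\|\le1/k$, the field $v^1+\phi$ is $B$-tame by Step 2. Lemma~\ref{lem:expansion} then shows that $F$ and $\nabla E$ differ by at most $e^{-cz}$ at each site. Hence
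$$ \ip{F(v^1+\phi)}{\phi}\ge c\|\phi\|^2-Ck^{-7}\|\phi\|~, $$
which is positive when $\|\phi\|=1/k$. By (A3), $F$ has a zero $v$ with $\|v-v^1\|\le1/k$. In particular $\|v\|^2\le C(m+1)=O(\sqrt n)$.

\medskip\noindent\emph{Step 4: no server moves into a vacancy.}
Within distance $R$ of a vacancy, the local variables of $v$ differ by $o(1)$ from those of the translate of $w^*$. All other local variables are $o(1)$.

A server $i$ within distance $R/2$ of a vacancy $a'$ therefore has loss $\ell^*_{i-a'}+o(1)$. Any other server has loss $6+o(1)$ if it is interior, $4+\sqrt3/2+o(1)$ if it is on a side, and $2+\sqrt3+o(1)$ if it is in a corner. By Lemma~\ref{lem:vacancy}, every loss is at most $\mathcal E-\mu+o(1)$.

Consider~\eqref{eq:entry} for a server $i$ and a vacancy $a$. If $i$ is not adjacent to $a$, its right side is $\mathcal E-o(1)$. If $i$ is adjacent to $a$, its right side is $\mathcal E_{i-a}-o(1)\ge\ell^*_{i-a}+\mu-o(1)$. In both cases~\eqref{eq:entry} fails for large $k$. By Lemma~\ref{lem:global}, $v$ is a Nash equilibrium.
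\qed

\subsection{Nonexistence When Faults Are Rare}

Both proofs use the following move. Suppose server $j$ is in the interior of the market and is not colocated with any server other than $i$. By moving next to $j$, server $i$ can obtain, up to an arbitrarily small error, either side of any line through $x_j$ within the cell that $j$ has in the absence of $i$.

\medskip
\par\noindent{\em Proof of Theorem~\ref{thm:nohex}.}
Suppose there are counterexamples with $\delta\to0$. Rescale so that $s=1$, and pass to a limit. Since $\lambda s^2\le4\delta$, the function $r$ tends to $1$ on bounded sets. Payoffs are continuous at profiles without colocated servers. So in the limit we obtain a half-lattice, in the failure-free game, in which a server of the first row has no improving move to a nearby unoccupied point.

Place the first row at the points $(j,0)$, the second row at $(j+1/2,\sqrt3/2)$, and the wall at height $-H$, where $0\le H\le1$. Let $h=1/\sqrt{12}$. The cell of the server at the origin has vertices $(\pm1/2,-H)$, $(\pm1/2,h)$ and $(0,2h)$. Its area is $H+\sqrt3/4$.

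If this server moves upward, its two vertical edges change the area at the rate $h^2-H^2$, and its two upper edges at the rate $1/2$. The total is positive at $H=0$, and must vanish if $H>0$. So $H^2=7/12$.

Now remove the server at $(-1,0)$. The cell at the origin gains the rectangle $[-1,-1/2]\times[-H,0]$ and the triangle with vertices $(-1,0)$, $(-1/2,0)$ and $(-1/2,h)$. Their total area is $H/2+\sqrt3/24$. The part of the enlarged cell above the line through $(-1/2,h)$ and the origin is half of a regular hexagon, and has area $\sqrt3/4$. By taking the part below this line, the removed server increases its payoff by
$$ \frac H2+\frac{\sqrt3}{24}-\frac{\sqrt3}4=\frac{\sqrt{84}-\sqrt{75}}{24}>0~. $$
This is a contradiction.
\qed

\medskip
\par\noindent{\em Proof of Theorem~\ref{thm:corner}.}
Suppose that no $\theta_0$ works. Then there is a sequence of markets with corner angles $\theta\to0$. Each of them has equilibria with $n$ and $n\rho^2$ arbitrarily large and $\lambda/n$ arbitrarily small, where $\rho=\infty$ if there is no cap.

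Let $u_{\min}$ be the least payoff in such an equilibrium, so that $0<u_{\min}\le1/n$. Define $D$ by $D^2\tan(\theta/2)=u_{\min}$. Place the apex at the origin. Use coordinates $X$ along the axis of the wedge, in units of $D$, and $Y$ across it, in units of $D\tan(\theta/2)$. The wedge becomes $\{|Y|\le X\}$, and the least payoff becomes $1$.

Choose one equilibrium in each market, far enough out that the following holds along the sequence on every bounded range of $X$. The market coincides with the wedge, $r$ tends to $1$, and distances in units of $D$ equal $|X-X'|+o(1)$.

A newcomer at an unoccupied point would earn at most $1$, since the poorest server could move there and earn at least as much. So every fixed interval of $X$ of length $4$ eventually contains a server. The servers in a bounded range of $X$ then have their cells in a bounded range. Each earns at least $1$, so their number is bounded.

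Pass to a subsequence along which these servers converge. Let $a<a'$ be the two smallest limiting values of $X$, and let $b=(a+a')/2$. The part of the wedge with $X\le t$ has area $t^2$. Newcomers just left and just right of $a$ show that $a^2\le1$ and $b^2-a^2\le1$. The servers that tend to $a$ earn $b^2+o(1)\le2+o(1)$ in total, so there are at most two of them.

If there is one, it gains by moving to $X=b$.

If there are two, then $b^2=2$ and each earns $1+o(1)$. In the absence of the first, the cell of the second tends to the triangle $\{|Y|\le X\le\sqrt2\}$, which has area $2$. If the second server is on the boundary, the first can take almost all of this cell by locating next to it along an inward normal. Otherwise the first can take either side of any line through the second.

Hence all lines through the limiting position of the second server bisect the triangle. The lines through the vertices force this point to be the centroid. But a line through the centroid parallel to a side divides the area in the ratio $4:5$. This is a contradiction.
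\qed

\subsection{General Markets with Capped Ranges}

\par\noindent{\em Proof of Theorem~\ref{thm:cap}.}
We use the original units, and define $Q$ from the capped function $r$. The \emph{loss} of a server is now $\int_{\R^2}r(|y|)\,dy-u_i$, without normalization. Define $s$ by $ns^2\sqrt3/2=1-\eps/2$, and put $s'=(1-\eps/8)s$. The bound on $\rho$ gives $3\rho^2\le(1-\eps/2)s^2$, so $\sqrt3\,\rho<s'$.

Let $\psi(x)=\int_{\R^2\setminus K}r(|y-x|)\,dy$. Let $x\in K^n$ minimize the continuous function
$$ \Phi(x)=\sum_i\psi(x_i)+\sum_{i<j}Q(|x_i-x_j|/2)~. $$
Write $\Phi_i$ for the sum of the terms that involve server $i$. By the union bound, the loss of a server that is not colocated with another is at most $\Phi_i$.

We first show that $\Phi_i\le C_\eps Q(s/2)$ for every $i$. Tile the plane by squares of side $Ls$. For fixed $L$ and large $n$, the squares inside $K$ cover area $1-o(1)$. So one of them contains at most $(1-\eps/3)\cdot2L^2/\sqrt3$ servers. If $L=L(\eps)$ is large, the concentric square of side $(L-4)s$ contains more points than this of a triangular lattice of spacing $s$.

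Move these servers, together with server $i$, to distinct lattice points in the smaller square. They are now at distance at least $2s>2\rho$ from all other servers and from the boundary. So the new terms of $\Phi$ total at most $C_\eps Q(s/2)$. The terms that disappeared include all of $\Phi_i$. Since $x$ is a minimizer, the bound follows.

If $Q(s/2)=0$, every loss is zero and $x$ is an equilibrium. Otherwise, translate the half-plane at distance $s/2$ toward the origin by $(s-s')/2$. For each of its points with $|y|\le\rho$, this reduces $|y|^2$ by at least $(s^2-s'^2)/4$. Hence
$$ Q(s'/2)\ge\exp\left(c_\eps(\lambda/n)^{\beta/2}\right)Q(s/2)>C_\eps Q(s/2) $$
when $\lambda/n$ is large. Since $K$ is convex, $\psi(x)\ge Q(\mathrm{dist}(x,\partial K))$. So in $x$ the servers are more than $s'$ apart, and more than $s'/2$ from the boundary. The same holds after any improving move, because the loss of the mover is at least each single term of its $\Phi_i$.

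In every profile with these separations, the loss of server $i$ equals $\Phi_i$ exactly. To see this, it suffices to check that the regions counted by $\Phi_i$ are disjoint within distance $\rho$ of $x_i$.
\begin{itemize}
\item A point lost to two other servers would be within $\rho$ of three servers. Two of these would be at most $\sqrt3\,\rho<s'$ apart.
\item A point outside $K$ that is also lost to another server would be within $\rho$ of two servers. By convexity, both lie at depth at least $s'/2$ behind a line through that point. They would be at most $2\sqrt{\rho^2-s'^2/4}<s'$ apart.
\end{itemize}
So an improving move would decrease $\Phi_i$, and with it $\Phi$. This is impossible, and $x$ is a Nash equilibrium.
\qed

\end{document}
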